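\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Simpler Analysis of Sketched Conditioning Using Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Gonen and Shalev-Shwartz for Sketched Conditioned SGD, with explicit constants. The hard part of the theorem is a low-rank approximation guarantee for Gaussian sketches, which the original proof imports from the literature. We obtain it by \emph{deflation}: one eigenvalue of the data is removed at the price of one column of the sketch, and the resulting factors telescope. The argument needs no subspace embedding, no pseudoinverse and no Wishart matrix.
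\end{abstract}

\section{Introduction} \label{sec:intro}
Given instances $x_1,\ldots,x_m \in \reals^n$ and convex $\rho$-Lipschitz losses $\ell_{y_i}:\reals^p \to \reals$, the task is to solve
\begin{equation} \label{eq:problem}
\min_{W \in \reals^{p \times n}} L(W), \qquad L(W) = \frac{1}{m}\sum_{i=1}^m \ell_{y_i}(Wx_i)~.
\end{equation}
Conditioned Stochastic Gradient Descent (SGD) fixes a positive definite matrix $A \in \reals^{n \times n}$. At step $t$ it samples a fresh uniform index $i$, takes a subgradient $\delta_t$ of $\ell_{y_i}$ at $W_tx_i$, and sets
\begin{equation} \label{eq:update}
W_{t+1} = W_t - \eta\, \delta_t (A^{-1}x_i)^\top~.
\end{equation}
Gonen and Shalev-Shwartz \cite{GS15} make this step cheap by adapting $A$ to the correlation matrix $C = \frac1m \sum_i x_ix_i^\top$ on a subspace of dimension $k$ only. They find the subspace inside the span of $r = \Theta(k)$ Gaussian combinations of the instances, and call the method Sketched Conditioned SGD (SCSGD). Let $C_k$ be a best rank-$k$ approximation of $C$, let $\tau = \tr(C)-\tr(C_k)$, and let $\sigma$ bound the spectral norm of a minimizer of (\ref{eq:problem}). Their main result \cite[Theorem 4]{GS15} is that the expected sub-optimality after $T$ steps is
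\begin{equation} \label{eq:target}
O\left( \frac{\sigma\rho}{\sqrt{T}} \left( \tr(C_k^{1/2}) + \sqrt{(n-k)\,\tau} \right)\right)~.
\end{equation}

Where does the difficulty lie? Once the subspace is fixed, the usual analysis of SGD gives (\ref{eq:target}) with $\tau$ replaced by the part of $\tr(C)$ that the subspace misses. So the real task is to show that the sketched subspace misses only $O(\tau)$ on average. The standard proofs treat the $k$ leading directions together, and therefore have to control the pseudoinverse of a random $k \times r$ matrix.

We treat one direction at a time. Write $C = M + vv^\top$, where $v$ is a scaled leading eigenvector. Up to scale, the sketch consists of $r$ independent samples from $\cN(0,C)$. An orthogonal mixing of the samples preserves their span, and it can be chosen to move all of the $v$-component into the first one. That sample becomes $\|g\|v+u$, where $g \sim \cN(0,I_r)$ and $u \sim \cN(0,M)$, and the other $r-1$ samples form an independent sketch of $M$. Modulo the first sample, $v$ equals $-u/\|g\|$. However large $v$ is, it is thus as easy to approximate as a sample from $\cN(0,M)$ that was shrunk by $\|g\|$. This costs a factor of $1+\bE\|g\|^{-2} = \frac{r-1}{r-2}$, and $k$ such steps cost
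\[
\frac{r-1}{r-2}\cdot\frac{r-2}{r-3}\cdots\frac{r-k}{r-k-1} ~=~ \frac{r-1}{r-k-1}~.
\]
Each step adds at most one vector to the subspace, so the constraint on its dimension is met automatically.

After a comparison with earlier work, Section~\ref{sec:cond} states three lemmas and the theorem. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Related work} \label{sec:related}
The algorithm and the bound (\ref{eq:target}) are due to \cite{GS15}. Our Lemma~\ref{lem:sgd} is their form of the textbook SGD bound, and Lemma~\ref{lem:fixed} condenses their trace computations, with eigenvalue interlacing in place of their Lemma 5. We prove both, and claim no new idea in either. For the sketch, \cite{GS15} quotes a theorem of Sarl\'os \cite{Sar06} (see also \cite{Woo14}). Its proof passes through sketched regression, approximate matrix multiplication, and a subspace embedding obtained from concentration of measure and a net.

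The shortest alternative that we know of is the analysis of Halko, Martinsson and Tropp \cite[Theorem 10.5]{HMT11}, combined with the rank-$k$ structural bound of Boutsidis, Drineas and Magdon-Ismail \cite[Lemmas 2.3 and 3.1]{BDM14}. One splits the Gaussian matrix into a leading block $\Omega_1$ and a trailing block $\Omega_2$, and builds a rank-$k$ approximant from the pseudoinverse $\Omega_1^\dagger$. Its excess error is bounded by $\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2$, where $\Sigma_2$ holds the trailing singular values. One then integrates out $\Omega_2$ and evaluates $\bE\|\Omega_1^\dagger\|_F^2$ from the mean of an inverse Wishart matrix. Recent expositions of the randomized SVD also proceed through a structural bound \cite{BSS26,EKN26}.

That route already gives the factor $\frac{r-1}{r-k-1}$, and Epperly and Webber \cite{EW26} show that no smaller factor holds in all dimensions. Our contribution is therefore the proof, and not the inequality. The Wishart mean can itself be reduced to an inverse $\chi^2$ moment, so both routes end with the same kind of scalar integral. Deflation reaches it after one rotation, and dispenses with the approximant, the structural bound and the inversion of a random matrix.

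Rotating a Gaussian matrix so that one row has a single nonzero entry is a classical device. It underlies Bartlett's decomposition \cite{Bar33} and Silverstein's bidiagonal model \cite{Sil85}. Rank-one updates of Sherman--Morrison type have also been used to study the expected projection onto a sketch \cite{CHW20,DLLM20}. We are not aware of an earlier appearance of the recursion in Lemma~\ref{lem:deflate}.

\section{Conditioning and Deflation} \label{sec:cond}
We keep the setting of \cite{GS15}. The matrix $W^\star$ minimizes (\ref{eq:problem}) and has spectral norm at most $\sigma$. The update (\ref{eq:update}) is run from $W_1=0$ with $\eta = \sigma/(\rho\sqrt{T})$, and the output is $\bar{W} = \frac1T\sum_{t=1}^T W_t$. The rank parameter satisfies $1 \le k<n$ and $k \le \rank(C)$. The first lemma covers an arbitrary conditioner.

\begin{lemma} \label{lem:sgd}
For every fixed $A \succ 0$,
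\[
\bE[L(\bar{W}) - L(W^\star)] \le \frac{\sigma\rho}{2\sqrt{T}} \left( \tr(A) + \tr(A^{-1}C) \right)~.
\]
\end{lemma}

\subsection{Low-rank conditioning via a fixed subspace}
Write $\col(\cdot)$ for the column space and $\Pi_S$ for the orthogonal projection onto a subspace $S$. The \emph{residual} of a matrix $M \succeq 0$ with respect to $S$ is
\begin{equation} \label{eq:residual}
R_M(S) = \tr((I-\Pi_S)M) = \bE_{u \sim \cN(0,M)}\left[\dist(u,S)^2\right]~.
\end{equation}
It is additive in $M$, it does not increase when $S$ is enlarged, and $R_{vv^\top}(S) = \dist(v,S)^2$.

Let $Q \in \reals^{n \times k}$ have orthonormal columns that lie in $\col(C)$. The conditioner associated with $Q$ is
\begin{equation} \label{eq:cond}
A = QBQ^\top + a(I-QQ^\top), \quad B = (Q^\top CQ)^{1/2}, \quad a = \sqrt{\frac{R_C(\col Q)}{n-k}}~.
\end{equation}
Here $B \succ 0$ and $R_C(\col Q) = \tr(C)-\tr(Q^\top CQ)$. Since $A$ is block diagonal with respect to $\col(Q)$ and its orthogonal complement,
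\[
A^{-1}x_i = QB^{-1}Q^\top x_i + a^{-1}(I-QQ^\top)x_i~.
\]
In the degenerate case $a=0$, every $x_i$ lies in $\col(Q)$, and the second term is read as zero.

\begin{lemma} \label{lem:fixed}
For every such $Q$, the conditioner (\ref{eq:cond}) satisfies
\[
\bE[L(\bar{W}) - L(W^\star)] \le \frac{\sigma\rho}{\sqrt{T}} \left( \tr(C_k^{1/2}) + \sqrt{(n-k)\,R_C(\col Q)} \right)~.
\]
\end{lemma}

\subsection{Low-rank conditioning via a Gaussian sketch}
The leading eigenvectors of $C$ would give $R_C(\col Q) = \tau$. To measure how close a sketch comes to this value, let $Z$ have $r$ independent $\cN(0,M)$ columns and define
\[
F_{k,r}(M) = \bE\Big[ \min\big\{ R_M(S) ~:~ S \subseteq \col(Z),~ \dim(S) \le k \big\} \Big]~.
\]
The next lemma is the deflation step described in the introduction.

\begin{lemma} \label{lem:deflate}
For all $M \succeq 0$, $v \in \reals^n$, $k \ge 1$ and $r \ge 3$,
\[
F_{k,r}(M+vv^\top) \le \frac{r-1}{r-2}\, F_{k-1,r-1}(M)~.
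\]
\end{lemma}

The matrix $C_k$ is a sum of $k$ terms of the form $vv^\top$, and $F_{0,r-k}(C-C_k) = \tr(C-C_k) = \tau$. Hence, for $r \ge k+2$, applying the lemma $k$ times gives
\begin{equation} \label{eq:telescope}
F_{k,r}(C) \le \frac{r-1}{r-k-1}\,\tau~.
\end{equation}

Algorithm~\ref{alg:sketch} is the preprocessing step of \cite{GS15}. The subspace it selects attains the minimum in the definition of $F_{k,r}(C)$, so Lemma~\ref{lem:fixed} and (\ref{eq:telescope}) lead to the main theorem.

\begin{algorithm}
\caption{The conditioner of SCSGD \cite{GS15}}
\label{alg:sketch}
\begin{algorithmic}
\STATE \textbf{Input:} $X = [x_1,\ldots,x_m] \in \reals^{n \times m}$ and integers $k$, $r$
\STATE Draw $\Omega \in \reals^{m \times r}$ with independent $\cN(0,1/r)$ entries
\STATE Let the columns of $P$ be an orthonormal basis of $\col(X\Omega)$
\STATE Let the columns of $U$ be $k$ leading left singular vectors of $P^\top X$
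\STATE \textbf{Output:} the conditioner (\ref{eq:cond}) associated with $Q = PU$
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:main}
Let $r \ge k+2$. With the conditioner of Algorithm~\ref{alg:sketch}, and in expectation over both the sketch and the sampled indices,
\[
\bE[L(\bar{W}) - L(W^\star)] \le \frac{\sigma\rho}{\sqrt{T}} \left( \tr(C_k^{1/2}) + \sqrt{\frac{r-1}{r-k-1}}\,\sqrt{(n-k)\,\tau} \right)~.
\]
\end{theorem}

For $r \ge 2k+1$ the factor $\sqrt{(r-1)/(r-k-1)}$ is at most $\sqrt{2}$, which proves (\ref{eq:target}). Since $\tr(C_k^{1/2}) \le \tr(C^{1/2})$, the second assertion of \cite[Theorem 4]{GS15} follows too: under the spectral decay condition $\sqrt{(n-k)\tau} = O(\tr(C^{1/2}))$, the bound is $O(\sigma\rho\tr(C^{1/2})/\sqrt{T})$. This is the rate that Lemma~\ref{lem:sgd} gives for the full conditioner $C^{1/2}$.

The constant in $r = \Theta(k)$ is left unspecified in \cite{GS15}. The following remark, which the proof above does not need, shows that any constant larger than one will do.

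\begin{remark} \label{rem:size}
For each fixed $c>1$, the bound (\ref{eq:target}) holds for all $r \ge ck$, with an implied constant that depends only on $c$. We make no claim for $r=k$. Some oversampling is implicit in \cite{GS15} as well, because the sketching guarantee quoted there, $\bE\sqrt{R_C(\col Q)} \le 2\sqrt{\tau}$, fails for $r=k=1$.
\end{remark}

\appendix

\section{Proofs Deferred from the Text} \label{app:proofs}
We use Cauchy's interlacing inequality \cite[Section 4.3]{HJ13}: if $M$ is symmetric and $V$ has $j$ orthonormal columns, then $\lambda_i(V^\top MV) \le \lambda_i(M)$ for $i \le j$, where $\lambda_i$ is the $i$-th largest eigenvalue.

\begin{proof} \textbf{(of Lemma~\ref{lem:sgd})}
Let $D_t = \tr((W_t-W^\star)A(W_t-W^\star)^\top)$, so that $D_1 \le \sigma^2\tr(A)$. If $i$ is the index sampled at step $t$, then
\begin{align*}
D_t - D_{t+1} &= 2\eta\, \delta_t^\top (W_t-W^\star)x_i - \eta^2\|\delta_t\|^2\, x_i^\top A^{-1}x_i \\
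&\ge 2\eta \left(\ell_{y_i}(W_tx_i) - \ell_{y_i}(W^\star x_i)\right) - \eta^2\rho^2\, x_i^\top A^{-1}x_i~,
\end{align*}
by convexity and $\|\delta_t\| \le \rho$. The index $i$ is independent of $W_t$. Taking expectations, summing over $t$ and using $D_{T+1} \ge 0$, we get
\[
2\eta \sum_{t=1}^T \bE[L(W_t)-L(W^\star)] \le \sigma^2\tr(A) + T\eta^2\rho^2\tr(A^{-1}C)~.
\]
Divide by $2\eta T$, substitute the value of $\eta$, and use $L(\bar{W}) \le \frac1T\sum_t L(W_t)$.
\end{proof}

\begin{proof} \textbf{(of Lemma~\ref{lem:fixed})}
By definition, $Q^\top CQ = B^2$ and $\tr((I-QQ^\top)C) = (n-k)a^2$. So for $a>0$,
\[
\tr(A^{-1}C) = \tr(B) + (n-k)a = \tr(A)~.
\]
Lemma~\ref{lem:sgd} then bounds the expected sub-optimality by $\frac{\sigma\rho}{\sqrt{T}}(\tr(B)+(n-k)a)$. This also holds for $a=0$: replacing $a$ by $\epsilon>0$ leaves the iterates unchanged and gives $\tr(A)+\tr(A^{-1}C) = 2\tr(B)+(n-k)\epsilon$, and we let $\epsilon \to 0$. Finally, $(n-k)a = \sqrt{(n-k)R_C(\col Q)}$, and $\tr(B) \le \tr(C_k^{1/2})$ by interlacing.
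\end{proof}

\begin{proof} \textbf{(of Lemma~\ref{lem:deflate})}
Let $Y$ have $r$ independent $\cN(0,M)$ columns, and let $g \sim \cN(0,I_r)$ be independent of $Y$. Then $Z = vg^\top + Y$ has independent $\cN(0,M+vv^\top)$ columns. Let $H$ be an orthogonal matrix, determined by $g$, whose first column is $g/\|g\|$. Write $YH = [\,u,~Y'\,]$, where $u$ is the first column. Given $g$, the matrix $YH$ has the same law as $Y$, by rotation invariance. Thus $g$, $u$ and $Y'$ are independent, $u \sim \cN(0,M)$, and $Y'$ has $r-1$ independent $\cN(0,M)$ columns. Moreover,
\[
ZH = \big[\, \|g\|v+u,~ Y' \,\big]~.
\]
Fix $Y'$, and let $S'$ minimize $R_M$ among the subspaces of $\col(Y')$ of dimension at most $k-1$. Let $S$ be the span of $S'$ and $\|g\|v+u$. Then $S \subseteq \col(Z)$, $\dim(S) \le k$, and $\dist(v,S) = \dist(u,S)/\|g\|$. Since $S' \subseteq S$,
\begin{equation} \label{eq:step}
R_{M+vv^\top}(S) = R_M(S) + \dist(v,S)^2 \le R_M(S') + \frac{\dist(u,S')^2}{\|g\|^2}~.
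\end{equation}
By (\ref{eq:residual}), the mean of the right side over $u$ and $g$ is $(1+\bE\|g\|^{-2})\,R_M(S')$. The mean of $R_M(S')$ over $Y'$ is $F_{k-1,r-1}(M)$, and
\[
\bE\|g\|^{-2} = \int_0^\infty \bE\, e^{-s\|g\|^2}\,ds = \int_0^\infty (1+2s)^{-r/2}\,ds = \frac{1}{r-2}~. \qedhere
\]
\end{proof}

\begin{proof} \textbf{(of Theorem~\ref{thm:main})}
The matrix $Z = \sqrt{r/m}\,X\Omega$ has independent $\cN(0,C)$ columns. Its column space, which is $\col(P)$, lies in $\col(C)$ and almost surely has dimension $\min\{r,\rank(C)\} \ge k$. So $Q$ is well defined and Lemma~\ref{lem:fixed} applies to it.

Every subspace $S \subseteq \col(Z)$ has an orthonormal basis of the form $PV$ with $V^\top V = I$, and then $R_C(S) = \tr(C) - \tr(V^\top P^\top CPV)$. If $\dim(S) \le k$, interlacing bounds the last trace by the sum of the $k$ largest eigenvalues of $P^\top CP = \frac1m (P^\top X)(P^\top X)^\top$. The choice $V=U$ attains this sum. Hence $\bE[R_C(\col Q)] = F_{k,r}(C)$, and Jensen's inequality and (\ref{eq:telescope}) give
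\[
\bE\sqrt{R_C(\col Q)} \le \sqrt{\frac{r-1}{r-k-1}\,\tau}~.
\]
Now apply Lemma~\ref{lem:fixed} conditionally on $\Omega$ and average over $\Omega$.
\end{proof}

\begin{proof} \textbf{(of Remark~\ref{rem:size})}
If $r \ge k+2$, then $\frac{r-1}{r-k-1} \le 1+\frac{2k}{r-k} \le 1+\frac{2}{c-1}$ and Theorem~\ref{thm:main} applies. Otherwise $r=k+1$, which forces $k \le 1/(c-1)$. Define $G_{k,r}$ like $F_{k,r}$, with $\sqrt{R_M(S)}$ in place of $R_M(S)$. Inequality (\ref{eq:step}) is valid for every $r \ge 2$. Taking its square root and applying Jensen's inequality over $u$, we obtain
\[
G_{k,r}(M+vv^\top) \le \kappa_r\, G_{k-1,r-1}(M), \qquad \kappa_r = \bE\sqrt{1+\|g\|^{-2}}~.
\]
Here $\kappa_r^2 \le \frac{r-1}{r-2}$ for $r \ge 3$, and $\kappa_2 \le 1+\bE\|g\|^{-1} = 1+\sqrt{\pi/2} < 3$. Therefore
\[
\bE\sqrt{R_C(\col Q)} = G_{k,k+1}(C) \le \kappa_2\cdots\kappa_{k+1}\sqrt{\tau} \le 3\sqrt{k\tau} \le 3\sqrt{\tau/(c-1)}~,
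\]
and Lemma~\ref{lem:fixed} yields (\ref{eq:target}).

For $r=k=1$, take $C = \mathrm{diag}(1,\tau)$ with $0<\tau<1$. Then $\col(Q)$ is spanned by $(g_1,\sqrt{\tau}g_2)$ with $g \sim \cN(0,I_2)$, so $R_C(\col Q)/\tau = \|g\|^2/(g_1^2+\tau g_2^2)$. As $\tau \downarrow 0$, monotone convergence gives $\bE\sqrt{R_C(\col Q)/\tau} \to \bE[\|g\|/|g_1|] = \infty$.
\end{proof}

\end{document}
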